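# How Fast Linear ODE-Approximation Schemes Can Converge if They Preserve a Classical Lyapunov-Krasovskii Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines how accurately a nonlinear system with one discrete delay can be approximated by ordinary differential equations (ODEs) without losing a Lyapunov-Krasovskii stability proof. The functionals consist of a function of the current value and the integral of a $C^2$ density $U$ over the delay interval. The schemes replace the delay by a stable linear system of order $N$, and their error is measured on a fixed frequency band. A scheme is required to preserve global asymptotic stability of all systems certified with the given density. If $U$ is not convex, no scheme does so. If $U$ is quadratic, the Legendre tau method does so with superexponential accuracy. In all other cases the least possible error is $N^{-\alpha_U+o(1)}$, and an explicit scheme attains this rate. The exponent is characterized by an inequality for fractional derivatives, and its possible values are exactly $2\le\alpha_U<3$. For $U(x)=\|x\|^p$ with $p>2$, it equals $2+1/(p-1)$. In particular, only quadratic densities are compatible with spectral accuracy.

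**Index Terms:** delay systems, Lyapunov-Krasovskii functional, partial stability, spectral methods, order barrier, fractional Laplacian

## I. Introduction

A nonlinear retarded functional differential equation (RFDE)

$$\dot x(t)=f(x(t),x(t-h)) \tag{1}$$

is often studied through an ODE in which a linear system with $N$ states per component generates the delayed value. Suppose that global stability of (1) has been proven by a Lyapunov-Krasovskii (LK) functional. Can the proof survive the approximation, and at what cost in accuracy?

### A. Motivation: Quadratic versus Non-Quadratic Functionals

For linear RFDEs, Scholl, Hagenmeyer, and Gröll [1] show that LK functionals correspond to partial Lyapunov functions of the approximating ODE. These are functions whose definiteness and decay refer only to the component $\hat x$ that represents $x(t)$.

One of their computations reaches beyond linear systems. In the Legendre tau method, the term $\int_{-h}^0\phi^\top Q\phi\,\mathrm d\theta$ has a finite-dimensional counterpart whose derivative is exactly $\hat x^\top Q\hat x-w^\top Qw$, where $w$ represents $x(t-h)$ [1, Appendix A]. The right-hand side of the RFDE does not enter this identity. Hence, a stability proof for (1) by a functional of Krasovskii's classical form [2], [3]

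$$V(\phi)=W(\phi(0))+\int_{-h}^0U(E\phi(\theta))\,\mathrm d\theta \tag{2}$$

carries over to the ODE for every $N$, provided $U$ is quadratic. The matrix $E$ selects the signals that enter the integral.

Nonlinear systems, however, commonly call for other densities, such as $x^4$, $x^6$, or $\mathrm e^x-1-x$. For these, the Legendre tau method turns out to fail for every $N$. This raises the question of what any scheme can achieve.

### B. Objectives and Related Results

We characterize the linear schemes that preserve all stability proofs with a given density, and we determine the optimal convergence exponent among them.

Spectral approximations of nonlinear RFDEs are developed in [4], [5]. Those works concern equilibria, bifurcations, and solutions on finite time intervals. The stability preservation discussed in [1, Sec. VI-A] concerns a fixed linear system and large $N$.

For convex densities, Jensen's inequality shows that a nonnegative impulse response is sufficient for our purpose. The classical chain of first-order lags [6] has this property and an error of order $N^{-1}$. Concentrated matrix-exponential distributions [7] do better, and Battagliola and Peralta [8] construct such kernels with variance $O(N^{-2})$. We borrow their ansatz of a damped trigonometric polynomial. For power densities, our kernels change sign and converge faster than any nonnegative ones can.

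The result is an order barrier in the spirit of those for positive or contractive time integrators [9], [10]. The closest analytical result is due to Langer and Maz'ya [11]: differential operators of order above two do not generate contraction semigroups on $L_p$ for $p\ne2$. For fractional orders up to two, contractivity is classical, see, e.g., [12]. The orders between two and three are decisive here. We obtain the exact threshold in this range (Cor. IV.1), which we have not seen in the literature. The limit three is related to the Sobolev index $3/2$ in the theory of superposition operators [13], [14].

*Structure.* Sec. II states the main result. Sec. III relates stability preservation to partial Lyapunov functions. Sec. IV analyzes the exponent, and Sec. V proves that it is the optimal rate. Sec. VI gives examples, and Sec. VII concludes.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $\otimes$ is the Kronecker product. The set $\mathcal T^m$ consists of the $\mathbb R^m$-valued trigonometric polynomials of arbitrary period. The mean over a period is $\langle\cdot\rangle$. The operator $|D|^\alpha$ multiplies $\mathrm e^{\mathrm i\omega t}$ by $|\omega|^\alpha$. The letter $C$ denotes positive constants that may change from line to line.

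## II. The Setting and the Main Result

### A. Functionals and Schemes

In (1), $f\colon\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is locally Lipschitz with $f(0,0)=0$, and $h>0$ is fixed.

**Definition II.1.** A *density* is a function $U\in C^2(\mathbb R^m,\mathbb R_{\ge0})$ with $U(0)=0$ and $U\not\equiv0$. The RFDE (1) is *$U$-certified* if there are a matrix $E\in\mathbb R^{m\times n}$, a positive definite and radially unbounded $W\in C^1$, and a continuous positive definite $Y$ such that

$$\nabla W(x)^\top f(x,v)+U(Ex)-U(Ev)\le-Y(x)\qquad\forall x,v\in\mathbb R^n. \tag{3}$$

The left-hand side is the derivative of (2). By the LK theorem [3, Ch. 5], the zero equilibrium of such an RFDE is globally asymptotically stable. We call $U$ *quadratic* if it is a polynomial of degree two, in which case it is a positive semidefinite quadratic form.

**Definition II.2.** A *scheme of order $N$* is a real quadruple $(F,g,c,d)$ such that $F\in\mathbb R^{N\times N}$ is Hurwitz, $(F,g)$ is controllable, and the scalar function

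$$r(s)=d+c^\top(sI_N-F)^{-1}g$$

is nonconstant with $r(0)=1$. It acts componentwise on a vector signal $u$ by

$$\dot z=(F\otimes I)z+(g\otimes I)u,\qquad w=(c^\top\otimes I)z+du. \tag{4}$$

The *approximating ODE*, with state $y=(z,\hat x)\in\mathbb R^{n(N+1)}$, consists of (4) and

$$\dot{\hat x}=f(\hat x,w),\qquad u=\hat x. \tag{5}$$

For a fixed $\omega_0>0$, the *error* of the scheme is

$$\varepsilon(r)=\max_{|\omega|\le\omega_0}|r(\mathrm i\omega)-\mathrm e^{-\mathrm i\omega h}|.$$

The Legendre tau method [15] has this form in the combined coordinates of [1, Appendix A]. Its transfer function is the $[N/N]$ Padé approximant of $\mathrm e^{-sh}$ [16], [17]. This function has degree $N$, its poles lie in the open left half-plane, and it satisfies (see [17, Sec. 2.2])

$$|r(\mathrm i\omega)|=1,\qquad |r(\mathrm i\omega)-\mathrm e^{-\mathrm i\omega h}|\le2\,(|\omega|h/N)^{2N+1}. \tag{6}$$

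**Condition II.1.** For every $U$-certified RFDE, of any dimension $n$, the zero equilibrium of the approximating ODE is globally asymptotically stable.

A scheme that satisfies this condition is called *$U$-preserving*. Let $\varepsilon_N(U)$ be the infimum of $\varepsilon(r)$ over all $U$-preserving schemes of order at most $N$.

### B. The Optimal Rate

For a convex density, let $\alpha_U$ be the supremum of all $\alpha>0$ for which

$$\big\langle\nabla U(u)^\top|D|^\alpha u\big\rangle\ge0\qquad\forall u\in\mathcal T^m. \tag{7}$$

**Theorem II.1.** Let $U$ be a density.

(a) If $U$ is not convex, no scheme is $U$-preserving.

(b) If $U$ is quadratic, every Legendre tau scheme is $U$-preserving. Thus $\varepsilon_N(U)\le2(\omega_0h/N)^{2N+1}$.

(c) If $U$ is convex and not quadratic, then $2\le\alpha_U<3$. There are constants $C>0$ and, for each $\beta>\alpha_U$, $c_\beta>0$ such that, for all sufficiently large $N$,

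$$c_\beta N^{-\beta}\le\varepsilon_N(U)\le CN^{-\alpha_U}\ln N.$$

(d) Let $U(x)=\sum_i\|L_ix\|^{p_i}$ be a finite sum with matrices $L_i\ne0$, exponents $p_i\ge2$, and $p:=\max_ip_i>2$. Then

$$\alpha_U=2+\frac1{p-1}.$$

For $U(x)=\mathrm e^x-1-x$ on $\mathbb R$, it holds $\alpha_U=2$. Hence, every exponent in $[2,3)$ occurs.

Parts (a) and (b) are proven in Sec. III. The range of $\alpha_U$ and part (d) are proven in Sec. IV, and the two error bounds in Sec. V.

## III. Stability Preservation in Terms of Partial Lyapunov Functions

For a periodic input $u$, let $w$ be the periodic output of (4). We are going to show that Cond. II.1 is equivalent to

$$\langle U(w)\rangle\le\langle U(u)\rangle\qquad\forall u\in\mathcal T^m. \tag{8}$$

### A. Consequences of the Periodic Inequality

**Lemma III.1.** If a scheme satisfies (8), then $|r(\mathrm i\omega)|\le1$ for all $\omega$, and $U$ is convex. If additionally $|r(\mathrm i\omega)|\equiv1$, then $U$ is quadratic.

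*Proof.* Insert $u=a+\mu b\cos\omega t$ in (8). The terms of order $\mu^2$ give

$$(|r(\mathrm i\omega)|^2-1)\,b^\top\nabla^2U(a)\,b\le0\qquad\forall a,b\in\mathbb R^m.$$

A nonconstant function that is bounded below on $\mathbb R^m$ is not concave, so $|r(\mathrm i\omega)|\le1$. If $U$ were not convex, we would also obtain $|r(\mathrm i\omega)|\equiv1$. Since quadratic densities are convex, it suffices to prove the last assertion.

The rational functions $r(2s)$ and $r(s)^2$ have different degrees. Thus, there is an $\omega>0$ with $\zeta:=r(2\mathrm i\omega)/r(\mathrm i\omega)^2\ne1$. Consider

$$u=a+b\cos\omega t+\mu\operatorname{Re}(\gamma\,\mathrm e^{2\mathrm i\omega t}),\qquad\gamma\in\mathbb C^m.$$

Because $|r(\mathrm i\omega)|=1$, a time shift turns $w$ into the same expression with $\zeta\gamma$ in place of $\gamma$. The terms of order $\mu$ in (8) must cancel for every $\gamma$. Therefore,

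$$\int_0^{2\pi}\nabla U(a+b\cos\theta)\,\mathrm e^{2\mathrm i\theta}\,\mathrm d\theta=0\qquad\forall a,b.$$

Every mollification of $U$ inherits this identity. Its terms of second order in $b$ show that all third derivatives of the mollification vanish. Hence, the limit $U$ is quadratic. ∎

### B. Spurious Periodic Solutions

The next lemma is a converse result in the spirit of [18]. A single RFDE serves as a counterexample for countably many schemes.

**Lemma III.2.** Let finitely or countably many schemes be given, each of which violates (8). Then there is a $U$-certified RFDE with $n=m+2$ and $f\in C^\infty$ for which each of the approximating ODEs has a nonconstant periodic solution.

*Proof.* For the $l$-th scheme, choose $u_l\in\mathcal T^m$ with period $2\pi/\nu_l$ and output $w_l$ such that

$$2\delta_l:=\langle U(w_l)-U(u_l)\rangle>0.$$

There is a $2\pi$-periodic $C^1$ function $\Lambda_l\ge0$ with

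$$\tfrac{\mathrm d}{\mathrm dt}\big(\|u_l(t)\|^2+\Lambda_l(\nu_lt)\big)=U(w_l(t))-U(u_l(t))-2\delta_l, \tag{9}$$

since the right-hand side has mean zero.

Write $x=(\xi,\rho\cos\vartheta,\rho\sin\vartheta)$ with $\xi=Ex\in\mathbb R^m$. Take $b\in C_c^\infty((-1,1))$ with $b\ge0$ and $b(0)=1$. Choose radii $\rho_l\ge2+\max|b'|\max\Lambda_l$ with $\rho_{l+1}\ge\rho_l+3$, and set

$$W(x)=\|x\|^2+\sum_lb(\rho-\rho_l)\Lambda_l(\vartheta).$$

Then $W(x)\ge\|x\|^2$ and $x^\top\nabla W(x)\ge2\|x\|^2-\rho^2\ge\|x\|^2$.

Since $U(\xi)=O(\|\xi\|^2)$ at the origin, there is a smooth $\gamma>0$ with $\gamma(x)\|x\|^2\ge\|x\|^2+U(\xi)$. For $f_0(x)=-\gamma(x)x$, the left-hand side of (3) is at most $-\|x\|^2$.

For $l\ge1$ and $\rho>0$, define

$$f_l(x)=\big(\dot u_l(\vartheta/\nu_l),\,-\nu_l\rho\sin\vartheta,\ \nu_l\rho\cos\vartheta\big).$$

The curve $x^l(t)=(u_l(t),\rho_l\cos\nu_lt,\rho_l\sin\nu_lt)$ solves $\dot x=f_l(x)$. By (9), the left-hand side of (3) for $f_l$ equals $-2\delta_l$ whenever $(x,Ev)$ lies on the compact curve $(x^l,w_l)$.

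Choose a smooth cutoff $0\le\chi_l(x,Ev)\le1$ that equals one on this curve. Let it be compactly supported in the open set where that left-hand side is below $-\delta_l$ and $|\rho-\rho_l|<1$. Set

$$f(x,v)=f_0(x)+\sum_{l\ge1}\chi_l(x,Ev)\,\big(f_l(x)-f_0(x)\big).$$

The supports are disjoint and locally finite, and (3) is affine in $f$. Thus (3) holds with $Y(x)=\min\{\|x\|^2,\delta(\rho)\}$, where $\delta$ is any positive continuous function with $\delta\le\delta_l$ on $[\rho_l-1,\rho_l+1]$.

Finally, $\hat x=x^l$ and the corresponding periodic state of (4) solve the $l$-th ODE. ∎

### C. The Equivalence

**Theorem III.1.** For a density $U$ and a scheme, the following are equivalent.

(i) The scheme is $U$-preserving.

(ii) Inequality (8) holds.

(iii) There is a convex $S\colon\mathbb R^{mN}\to\mathbb R_{\ge0}$ with $S(0)=0$ such that all solutions of (4) with piecewise continuous input satisfy

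$$S(z(t))\le S(z(0))+\int_0^t\big(U(u)-U(w)\big)\,\mathrm d\tau. \tag{10}$$

In this case, for every $U$-certified RFDE, $V_y(y)=W(\hat x)+S((I_N\otimes E)z)$ is a partial Lyapunov function with

$$V_y(y)\ge W(\hat x),\qquad V_y(y(t))\le V_y(y(0))-\int_0^tY(\hat x)\,\mathrm d\tau. \tag{11}$$

*Proof.* (i)⇒(ii) follows from Lemma III.2.

(ii)⇒(iii). Fejér means and dominated convergence extend (8) to piecewise continuous periodic inputs. Given an input on $[0,t]$, extend it by zero to $[0,T]$ and then periodically. As $T\to\infty$, the periodic output converges uniformly on $[0,t]$ to the output for $z(0)=0$. Since $U\ge0$ and $U(0)=0$, we get

$$\int_0^tU(w)\,\mathrm d\tau\le\int_0^tU(u)\,\mathrm d\tau\qquad\text{if }z(0)=0.$$

Consequently, Willems' available storage [19]

$$S(z_0)=\sup_{t\ge0,\;u}\int_0^t\big(U(w)-U(u)\big)\,\mathrm d\tau,\qquad z(0)=z_0,$$

satisfies $S\ge0$ and $S(0)=0$. Concatenation of inputs gives (10). Every state is reachable from zero, so (10) shows that $S$ is finite. By Lemma III.1, $U$ is convex. As $w$ is affine in $z_0$, the function $S$ is a supremum of convex functions.

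(iii)⇒(i). The vector $(I_N\otimes E)z$ is the state of (4) with input $E\hat x$ and output $Ew$. Thus (3) and (10) give (11). Being finite and convex, $S$ is continuous.

By (11), $\hat x$ remains bounded, and it remains small if $y(0)$ is small. The same follows for $z$ because $F$ is Hurwitz. Hence $\dot{\hat x}$ is bounded. Since $\int_0^\infty Y(\hat x)\,\mathrm dt<\infty$, Barbalat's lemma gives $\hat x\to0$, and then $z\to0$. ∎

Thm. II.1a now follows from Lemma III.1. Thm. II.1b follows from (6), since Parseval's identity gives equality in (8).

## IV. The Exponent

### A. The Range of Possible Values

**Lemma IV.1.** Let $U$ be a convex density. Then (7) is equivalent to

$$\big\langle U(\mathrm e^{-s|D|^\alpha}u)\big\rangle\le\langle U(u)\rangle\qquad\forall s>0,\ u\in\mathcal T^m. \tag{12}$$

Moreover, $\alpha_U\ge2$, and (7) holds for a finite $\alpha>0$ if and only if $\alpha\le\alpha_U$.

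*Proof.* The equivalence follows by differentiating with respect to $s$. For $\alpha=2$, the mean in (7) is $\langle\dot u^\top\nabla^2U(u)\dot u\rangle\ge0$.

If (12) holds, convexity gives $\langle\nabla U(u)^\top(u-\mathrm e^{-s|D|^\alpha}u)\rangle\ge0$. For $0<\beta<\alpha$, integrate this against $s^{-1-\beta/\alpha}\,\mathrm ds$ over $(0,\infty)$, as in Bochner's subordination. The result is a positive multiple of (7) for $\beta$. Finally, the mean in (7) is continuous in $\alpha$. ∎

We call a continuous $G\colon\mathbb R\to\mathbb R$ *$\alpha$-accretive* if $\langle G(u)|D|^\alpha u\rangle\ge0$ for all $u\in\mathcal T^1$. The inequality then holds for all smooth periodic $u$. The class of these functions contains the identity. It is closed under positive combinations, translations of the argument, the reflection $G\mapsto-G(-\,\cdot)$, and locally uniform limits.

**Lemma IV.2 (Inversion).** If an increasing bijection $G\colon\mathbb R\to\mathbb R$ is $\alpha$-accretive, so is $G^{-1}$.

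*Proof.* First let $G$ be a smooth diffeomorphism. For $v\in\mathcal T^1$ and $u=G^{-1}(v)$, the symmetry of $|D|^\alpha$ gives

$$\langle G^{-1}(v)|D|^\alpha v\rangle=\langle G(u)|D|^\alpha u\rangle\ge0.$$

In general, mollify $G$ and add a small positive multiple of the identity. The resulting diffeomorphisms are $\alpha$-accretive, and their inverses converge locally uniformly to $G^{-1}$. ∎

The next proof perturbs a truncated linear function. Related test functions are used in [11], [13].

**Lemma IV.3.** Let $G$ be $\alpha$-accretive with $|G(x)|\le C(1+|x|)^q$, where $0<q\le1$. If $\alpha>2+q$ or $\alpha=3$, then $G$ is affine.

*Proof.* Let $\mathcal S_0$ be the space of real functions whose Fourier transform lies in $C_c^\infty(\mathbb R\setminus\{0\})$. For $u\in\mathcal S_0$, the periodization $u^T=\sum_ju(\cdot+jT)$ belongs to $\mathcal T^1$. Thus

$$0\le\int_0^TG(u^T)|D|^\alpha u^T\,\mathrm dt=\int_{\mathbb R}G(u^T)|D|^\alpha u\,\mathrm dt.$$

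Letting $T\to\infty$ yields

$$\int_{\mathbb R}G(u)|D|^\alpha u\,\mathrm dt\ge0\qquad\forall u\in\mathcal S_0. \tag{13}$$

Choose an odd $\varphi\in\mathcal S_0$ with $\varphi'(0)=1$, and put $\psi=|D|^\alpha\varphi$. For $R>0$, define $u_R\in\mathcal S_0$ by

$$u_R(t)=\frac1R\int_{\mathrm e^{-2R}}^{\mathrm e^{-R}}\frac{\varphi(\lambda t)}{\lambda^2}\,\mathrm d\lambda,\qquad\text{so that}\qquad|D|^\alpha u_R(t)=\frac1R\int_{\mathrm e^{-2R}}^{\mathrm e^{-R}}\lambda^{\alpha-2}\psi(\lambda t)\,\mathrm d\lambda.$$

Then $|u_R(t)|\le C|t|$ and $u_R(t)\to t$ as $R\to\infty$. We claim that

$$\int_{\mathbb R}(1+|t|)^q\,\big||D|^\alpha u_R(t)\big|\,\mathrm dt\to0. \tag{14}$$

If $\alpha>2+q$, the integral is at most $\frac CR\int_0^1\lambda^{\alpha-3-q}\,\mathrm d\lambda$, which proves (14). If $\alpha=3$, then

$$|D|^3u_R(t)=\frac{\Psi(\mathrm e^{-R}t)-\Psi(\mathrm e^{-2R}t)}{Rt^2},\qquad\Psi(x)=\int_0^x\tau\psi(\tau)\,\mathrm d\tau.$$

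The function $\tau\psi(\tau)$ is even and has integral zero over $\mathbb R$. Hence $\Psi$ decays rapidly, and $\Psi(x)=O(x^3)$ at zero. The integral in (14) is therefore at most $\frac2R\int(x^{-2}+|x|^{-1})|\Psi(x)|\,\mathrm dx$, which again tends to zero.

Now insert $u_R+\mu v$ in (13), with $v\in\mathcal S_0$ and $\mu\in\mathbb R$. By (14) and dominated convergence,

$$\mu\int_{\mathbb R}G(t+\mu v(t))\,|D|^\alpha v(t)\,\mathrm dt\ge0.$$

Dividing by $|\mu|$ and letting $\mu\to0$ from both sides gives $\int G\,|D|^\alpha v\,\mathrm dt=0$. Since $|D|^\alpha$ maps $\mathcal S_0$ onto itself, the Fourier transform of $G$ is supported at the origin. Thus $G$ is a polynomial, and the growth bound makes it affine. ∎

No growth assumption on $U$ is needed in the next theorem, because inversion provides the bound.

**Theorem IV.1.** Every convex non-quadratic density satisfies $2\le\alpha_U<3$.

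*Proof.* There is a line on which $U$ is not a polynomial of degree at most two. Otherwise, all third derivatives of all mollifications of $U$ would vanish. On this line, $G(s)=\frac{\mathrm d}{\mathrm ds}U(a+sb)$ is nondecreasing and not affine.

Suppose $\alpha_U\ge3$. By Lemma IV.1, $G$ is $3$-accretive. By Lemma IV.2, so is $(G+\mathrm{id})^{-1}$. This function is Lipschitz and not affine, which contradicts Lemma IV.3. ∎

### B. Power Densities

For $0<\sigma<1$ and a bounded function $M$ that is Hölder continuous with an exponent above $\sigma$, we use the standard formula

$$|D|^\sigma M(a)=C_\sigma\int_{\mathbb R}\frac{M(a)-M(b)}{|a-b|^{1+\sigma}}\,\mathrm db,\qquad C_\sigma>0. \tag{15}$$

The following inequality is the main step towards the exact exponent. It moves the fractional derivative from the time variable to the values of $u$. The proof is in Appendix A.

**Lemma IV.4 (Level sets).** Let $0<\sigma<1$ and $\alpha=2+\sigma$. For a nonconstant $2\pi$-periodic $u\in\mathcal T^1$, define

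$$\Phi(a)=\int_{\{t\in[0,2\pi):\,u(t)>a\}}|D|^\alpha u\,\mathrm dt,\qquad M(a)=\sum_{t\in[0,2\pi):\,u(t)=a}|\dot u(t)|^{\alpha-1}.$$

Then $M$ has compact support and is Hölder continuous with exponent $(1+\sigma)/2$. For every $a$ that is not a critical value of $u$,

$$(\alpha-1)\,\Phi(a)\ge|D|^\sigma M(a). \tag{16}$$

**Theorem IV.2.** The values of $\alpha_U$ stated in Thm. II.1d hold.

*Proof.* *Lower bound.* Let $\sigma=1/(p-1)$, $\alpha=2+\sigma$, and $G(x)=|x|^\sigma\operatorname{sgn}x$. Take $u$ as in Lemma IV.4. Since $|D|^\alpha u$ has mean zero, Fubini's theorem and (16) give

$$\int_0^{2\pi}G(u)|D|^\alpha u\,\mathrm dt=\sigma\int_{\mathbb R}|a|^{\sigma-1}\Phi(a)\,\mathrm da\ge\frac\sigma{\alpha-1}\int_{\mathbb R}|a|^{\sigma-1}|D|^\sigma M(a)\,\mathrm da.$$

Up to a positive factor, $|a|^{\sigma-1}$ is the Riesz kernel that inverts $|D|^\sigma$ [20, Ch. V]. The last integral is therefore a positive multiple of $M(0)\ge0$. This identity extends from smooth functions to our $M$ by mollification, because $|D|^\sigma M$ is continuous and $O(|a|^{-1-\sigma})$ at infinity.

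Other periods follow by scaling time, so $G$ is $\alpha$-accretive. By Lemma IV.2, so is $G^{-1}(x)=|x|^{p-1}\operatorname{sgn}x$. Hence the scalar density $|x|^p$ has an exponent of at least $2+1/(p-1)$.

This applies to every $p_i>2$. By Lemma IV.1, and by Parseval's identity if $p_i=2$, (12) holds with the present $\alpha$ for each $|x|^{p_i}$. Now $\|L_ix\|^{p_i}$ is a positive multiple of the average of $|e^\top L_ix|^{p_i}$ over unit vectors $e$. Therefore (12) holds for $U$.

*Upper bound.* Let (7) hold for some $\alpha$. Choose $b$ with $L_ib\ne0$ for an index with $p_i=p$, and put $G(s)=\frac{\mathrm d}{\mathrm ds}U(sb)$. The bijection $(G+\mathrm{id})^{-1}$ is $\alpha$-accretive. It is bounded by $C|x|^{1/(p-1)}$ and thus not affine. Lemma IV.3 gives $\alpha\le2+1/(p-1)$.

For $U(x)=\mathrm e^x-1-x$, use $G(s)=U'(s)-U'(-s)=2\sinh s$. Then $(G+\mathrm{id})^{-1}$ grows logarithmically, so $\alpha\le2+q$ for every $q>0$. ∎

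**Corollary IV.1.** Let $1<p<\infty$, $p\ne2$, and $\alpha>0$. The operators $\mathrm e^{-s|D|^\alpha}$, $s>0$, are all contractions on the real space $L_p$ of the circle if and only if

$$\alpha\le1+\min\Big\{p,\frac p{p-1}\Big\}.$$

*Proof.* For $p>2$, combine Lemma IV.1 and Thm. IV.2. The case $p<2$ follows by duality. ∎

## V. Convergence

### A. A Lower Bound for Every Scheme

We prove slightly more than Thm. II.1c requires. The bound persists if (8) is allowed to fail by a relative amount of the size of the error.

**Theorem V.1.** Let $U$ be a convex density and $\beta>\alpha_U$. There is a $c_\beta>0$, depending only on $U,\beta,h,\omega_0$, with the following property. If a scheme of order $N$ satisfies $\langle U(w)\rangle\le(1+\eta)\langle U(u)\rangle$ for some $\eta\ge0$ and all $u\in\mathcal T^m$, then

$$\varepsilon(r)+\eta\ge c_\beta N^{-\beta}.$$

*Proof.* We may assume $\eta\le1$. Choose $b$ with $U(b)>0$. The function $s\mapsto\langle U(sb\cos t)\rangle$ is convex, vanishes at $0$, and is positive at $1$. Hence the inputs $b\cos\omega t$ give $|r(\mathrm i\omega)|\le1+\eta$. Define

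$$\Delta(\omega)=1-\mathrm e^{\mathrm i\omega h}r(\mathrm i\omega),\qquad\psi(\omega)=\operatorname{Re}\Delta(\omega)\ge-\eta.$$

*Step 1: The error on the band controls all higher frequencies.* Since $\beta>\alpha_U$, there is a real $u(t)=\sum_{|j|\le J}u_j\mathrm e^{\mathrm ijt}$ that violates (7) for $\beta$. Put $a_j=\langle\nabla U(u)^\top u_j\mathrm e^{\mathrm ijt}\rangle$ and $b_j=a_j+a_{-j}\in\mathbb R$. Then

$$\sum_{j=1}^Jb_jj^\beta<0. \tag{17}$$

Let $w$ be the output for the input $u(\lambda t)$, $\lambda\ne0$. Then

$$w(t+h)-u(\lambda t)=-\sum_j\Delta(\lambda j)u_j\mathrm e^{\mathrm ij\lambda t}.$$

Convexity and the hypothesis give

$$-\sum_ja_j\Delta(\lambda j)\le\langle U(w)\rangle-\langle U(u)\rangle\le\eta\langle U(u)\rangle.$$

Averaging over $\pm\lambda$ yields $\sum_{j=1}^Jb_j\psi(\lambda j)\ge-C\eta$. Multiply by $\lambda^{-1-\beta}$ and integrate over $\lambda\ge\omega_0/J$ to obtain

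$$\sum_{j=1}^Jb_jj^\beta\int_{j\omega_0/J}^\infty\psi(\omega)\,\omega^{-1-\beta}\,\mathrm d\omega\ge-C\eta.$$

Split each integral at $\omega_0$. Using $|\psi|\le\varepsilon(r)$ below $\omega_0$ and (17), we arrive at

$$\int_{\omega_0}^\infty(\psi(\omega)+\eta)\,\omega^{-1-\beta}\,\mathrm d\omega\le C(\varepsilon(r)+\eta). \tag{18}$$

*Step 2: A scheme of order $N$ resolves only frequencies of order $N$.* This step follows an argument from [21]. The real and imaginary parts of $r(\mathrm i\omega)$ are rational in $\omega$, have degree at most $2N$, and lie in $[-2,2]$. Unless constant, each takes every value at most $2N$ times, so each has total variation at most $8N$. Integration by parts gives, on every bounded interval $I$,

$$\Big|\int_I\mathrm e^{\mathrm i\omega h}r(\mathrm i\omega)\,\mathrm d\omega\Big|\le\frac{4+16N}h\le\frac{20N}h.$$

For $I=[\omega_0,\omega_0+21N/h]$, it follows that $\int_I\psi\,\mathrm d\omega\ge N/h$. The integrand in (18) is nonnegative. Hence its integral is at least $(N/h)(\omega_0+21N/h)^{-1-\beta}$, which proves the claim. ∎

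### B. A Scheme That Attains the Rate

By scaling time, we may assume $h=1$. Fix $2\le\alpha<3$, and let $k_\delta$ be the function with Fourier transform $\mathrm e^{-|\delta\omega|^\alpha}$. By (12), it satisfies the desired inequality if $\alpha\le\alpha_U$, but it is neither causal nor realized by an ODE.

Both defects can be repaired by adding a nonnegative function. The reason is that, for $2<\alpha<3$, the tails of $k_\delta$ are negative (Appendix B):

$$k_1(\tau)\sim\frac{\Gamma(1+\alpha)}\pi\sin\Big(\frac{\pi\alpha}2\Big)|\tau|^{-1-\alpha}\qquad(|\tau|\to\infty). \tag{19}$$

Fix $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $N=2K+1$ with $K\ge3$, set

$$\lambda=2\ln K,\qquad\delta=\frac{(11\ln K)^{1/\alpha}}K,\qquad B_l=\frac12\int_{-1}^1\chi(\tau)k_\delta(\tau)\,\mathrm e^{(\lambda-\mathrm i\pi l)\tau}\,\mathrm d\tau,$$

and define

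$$\tilde k(\tau)=\mathrm e^{-\lambda\tau}\Big(K^{-6}+\sum_{|l|\le K}B_l\mathrm e^{\mathrm i\pi l\tau}\Big)\quad\text{for }\tau\ge-1, \tag{20}$$

with $\tilde k(\tau)=0$ for $\tau<-1$.

Take a real matrix $F$ with the simple eigenvalues $-\lambda+\mathrm i\pi l$, $|l|\le K$, a vector $g$ that makes $(F,g)$ controllable, and $d=0$. The vector $c$ is then determined by

$$c^\top\mathrm e^{Ft}g=\tilde k(t-1)\Big/\int_{\mathbb R}\tilde k\,\mathrm d\tau,\qquad t\ge0. \tag{21}$$

**Theorem V.2.** Let $2\le\alpha<3$. For all sufficiently large odd $N$, the scheme (21) is $U$-preserving for every convex density with $\alpha_U\ge\alpha$. Moreover,

$$|r(\mathrm i\omega)-\mathrm e^{-\mathrm i\omega}|\le C(1+|\omega|^\alpha)\,N^{-\alpha}\ln N\qquad\forall\omega\in\mathbb R. \tag{22}$$

*Proof.* *Step 1: Truncation of the Fourier series.* The $B_l$ are the Fourier coefficients of the $2$-periodic extension of $\mathrm e^{\lambda\tau}\chi(\tau)k_\delta(\tau)$. Let $X$ be the Fourier transform of $\mathrm e^{\lambda\tau}\chi(\tau)$. Repeated integration by parts gives $|X(\omega)|\le CK^2(1+|\omega|)^{-12}$. In

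$$B_l=\frac1{4\pi}\int_{\mathbb R}X(\omega)\,\mathrm e^{-|\delta(\pi l-\omega)|^\alpha}\,\mathrm d\omega,$$

split the integral at $|\omega|=|l|$. For $|l|\ge K$, this yields

$$|B_l|\le CK^2\big(\mathrm e^{-|\delta l|^\alpha}+|l|^{-11}\big)\le CK^2|l|^{-11},$$

because $|\delta l|^\alpha\ge11\ln|l|$. Hence $\sum_{|l|>K}|B_l|\le K^{-6}$ for large $K$. Consequently,

$$\tilde k=\sum_{j\ge0}K^{-4j}(\chi k_\delta)(\cdot-2j)+\nu, \tag{23}$$

where $\nu$ vanishes for $\tau<-1$ and satisfies $0\le\nu(\tau)\le2K^{-6}\mathrm e^{-\lambda\tau}$ otherwise.

*Step 2: Accuracy.* We have $\|\nu\|_{L_1}=O(K^{-4})$ and $\|k_\delta\|_{L_1}=\|k_1\|_{L_1}$. Moreover, $\|(1-\chi)k_\delta\|_{L_1}=O(\delta^\alpha)$, by (19) or, for $\alpha=2$, because $k_\delta$ is Gaussian. Thus

$$\|\tilde k-k_\delta\|_{L_1}=O(\delta^\alpha),\qquad\int\tilde k\,\mathrm d\tau=1+O(\delta^\alpha).$$

Together with $1-\mathrm e^{-|\delta\omega|^\alpha}\le|\delta\omega|^\alpha$, this proves (22).

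*Step 3: Preservation.* Let $\mathcal J$ be the set of real $k\in L_1(\mathbb R)$ with integral one such that $\langle U(k*u)\rangle\le\langle U(u)\rangle$ for all $u\in\mathcal T^m$. This set is convex, closed in $L_1$, and translation invariant. It contains all probability densities by Jensen's inequality, and it contains $k_\delta$ by (12).

If $\alpha=2$, then $\tilde k\ge0$ by (23). If $\alpha>2$ and $K$ is large, (19) gives $k_\delta<0$ on $|\tau|\ge\frac12$, and so $\chi k_\delta\ge k_\delta$. By (23), $\tilde k$ is then a positive combination of translates of $k_\delta$ plus a nonnegative integrable function.

In both cases the normalized kernel lies in $\mathcal J$. Thus (8) holds, and Thm. III.1 applies. ∎

Thm. V.1 with $\eta=0$ and Thm. V.2 with $\alpha=\alpha_U$ complete the proof of Thm. II.1. For even $N$, the scheme of order $N-1$ is used.

### C. Convergence of the Partial Lyapunov Functions

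The functions from Thm. III.1 also approximate the functional, as in the linear theory of [1, Sec. VI-C]. We discretize $\phi\in C([-h,0],\mathbb R^n)$ by

$$\pi_y(\phi)=\Big(\int_{-h}^0(\mathrm e^{-F\theta}g)\otimes\phi(\theta)\,\mathrm d\theta,\ \phi(0)\Big).$$

**Proposition V.1.** Consider a $U$-certified RFDE and a sequence of $U$-preserving schemes with $r_N(\mathrm i\omega)\to\mathrm e^{-\mathrm i\omega h}$ for every $\omega$. Then $V_y(\pi_y(\phi))\le V(\phi)$ for every scheme, and $V_y(\pi_y(\phi))\to V(\phi)$.

*Proof.* Let $u=E\phi$ on $[-h,0]$ and $u=0$ elsewhere. Let $w_N$ be the output for $z(-h)=0$. Applying (10) on $[-h,0]$ and on $[0,h]$ gives

$$\int_0^hU(w_N)\,\mathrm dt\le S(z(0))\le\int_{-h}^0U(E\phi)\,\mathrm d\theta.$$

Since $|r_N(\mathrm i\omega)|\le1$, Plancherel's theorem gives $w_N\to u(\cdot-h)$ in $L_2$. Fatou's lemma, applied along almost everywhere convergent subsequences, proves the claim. ∎

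## VI. Examples and Comparison

**Example VI.1.** The equation $\dot x(t)=-ax(t)^3+bx(t-h)^3$ with $|b|<a$ is a standard application of the LK theorem [3, Ch. 5]. It satisfies (3) with

$$W(x)=\frac{x^4}{2a},\qquad U(x)=x^6,\qquad Y(x)=\Big(1-\frac{b^2}{a^2}\Big)x^6.$$

For large $N$, the scheme (21) with $\alpha=11/5$ transfers this proof, and every other proof with the same density, to the ODE. No scheme with that property has a larger convergence exponent.

The following table compares the errors of $U$-preserving schemes.

| Density | Legendre tau | Lag chain [6] | Nonnegative kernels [8] | Optimum |
|---|---|---|---|---|
| $x^2$ | superexponential | $O(N^{-1})$ | $O(N^{-2})$ | superexponential |
| $\lvert x\rvert^3$ | not preserving | $O(N^{-1})$ | $O(N^{-2})$ | $N^{-5/2+o(1)}$ |
| $x^4$ or $x^2+x^4$ | not preserving | $O(N^{-1})$ | $O(N^{-2})$ | $N^{-7/3+o(1)}$ |
| $x^6$ | not preserving | $O(N^{-1})$ | $O(N^{-2})$ | $N^{-11/5+o(1)}$ |
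| $\mathrm e^x-1-x$ | not preserving | $O(N^{-1})$ | $O(N^{-2})$ | $N^{-2+o(1)}$ |

A scheme with a nonnegative impulse response preserves the last density. By Thm. V.1, the exponent of such schemes cannot exceed two. The optimal rates for non-quadratic power densities therefore require sign changes.

For faster schemes, the loss of stability already shows in one fixed system.

**Corollary VI.1.** Let $U$ be a non-quadratic density on $\mathbb R^m$, and consider a sequence of schemes of order $N$ with error $O(N^{-3})$. There is a smooth, $U$-certified, and hence globally asymptotically stable RFDE in $\mathbb R^{m+2}$ whose approximating ODEs have a nonconstant periodic solution for all sufficiently large $N$. For the Legendre tau method, this holds for every $N\ge1$.

*Proof.* If $U$ is not convex, all schemes violate (8) by Lemma III.1. Otherwise, Thm. V.1 with $\alpha_U<\beta<3$ shows that all but finitely many do. Every Legendre tau scheme violates (8), by (6) and Lemma III.1. Now apply Lemma III.2. ∎

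**Remark VI.1.** The periodic solutions in Lemma III.2 move off to infinity as $N$ grows, so they do not conflict with convergence on bounded sets. The barrier concerns the whole class of systems that share a density, and an individual RFDE may well remain stable under a faster scheme. Nonlinear schemes and functionals with double integrals are not covered.

## VII. Conclusion

For functionals of the classical form (2), a linear scheme preserves global stability of all systems certified with a density exactly when it turns their functionals into partial Lyapunov functions. The Legendre tau method does so only for quadratic densities. For every other convex density, the best convergence is algebraic, with the exponent $\alpha_U\in[2,3)$ given by (7). For the density $\|x\|^p$ with $p>2$, this exponent is $2+1/(p-1)$.

The upper and lower bounds agree in the exponent. Whether the logarithmic factor in the upper bound is needed for power densities remains open, and the constants in the scheme have not been optimized.

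## Appendix

### A. Proof of Lemma IV.4

Between two consecutive critical points of $u$, regard $\dot u^2$ as a function of the value $a=u(t)$. Its derivative is $2\ddot u$, and it vanishes at both ends. Extended by zero, it is Lipschitz on $\mathbb R$. The function $M$ is a finite sum of such functions raised to the power $(1+\sigma)/2$, which proves the stated regularity.

If $a$ lies outside the range of $u$, then $\Phi(a)=0$, whereas $|D|^\sigma M(a)\le0$ by (15). Otherwise, subtract $a$ from $u$, so that $a=0$ is a regular value.

Let $t_j$, $j\in\mathbb Z$, be the zeros of $u$ in increasing order, with $t_{j+J}=t_j+2\pi$. Put

$$s_j=|\dot u(t_j)|>0,\qquad e_j=\operatorname{sgn}\dot u(t_j),\qquad v=|u|.$$

The signs $e_j$ alternate. For small $\mu>0$, the set $\Omega=\{t\in\mathbb R:v(t)>\mu\}$ meets $(t_j,t_{j+1})$ in an interval with end points

$$t_j+\mu/s_j+O(\mu^2),\qquad t_{j+1}-\mu/s_{j+1}+O(\mu^2). \tag{24}$$

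Let $\Omega_0=\Omega\cap(t_0,t_J)$. On $(t_j,t_{j+1})$, define

$$q(t)=(t-t_j)^{1-\alpha}-(t_{j+1}-t)^{1-\alpha},\qquad\Theta(t)=(t-t_j)^{-\alpha}+(t_{j+1}-t)^{-\alpha}.$$

Then $-\dot q=(\alpha-1)\Theta$ and $|q|^{\alpha/(\alpha-1)}\le\Theta$. Abbreviate

$$A_\mu=2\mu^{-\sigma}M(0),\qquad I_\mu=\int_{\Omega_0}v\,\Theta\,\mathrm dt.$$

By (24), the boundary term $[vq]$ on the $j$-th interval is $-\mu^{-\sigma}(s_j^{\alpha-1}+s_{j+1}^{\alpha-1})+O(\mu^{1-\sigma})$. Integration by parts therefore gives, as $\mu\to0$,

$$\int_{\Omega_0}\dot v\,q\,\mathrm dt=-A_\mu+(\alpha-1)I_\mu+o(1). \tag{25}$$

*The right-hand side of (16).* Restrict (15) to $|b|>\mu$ and substitute $b=u(t)$ on each monotone branch. This gives

$$C_\sigma^{-1}|D|^\sigma M(0)=\frac{A_\mu}\sigma-\int_{\Omega_0}|\dot v|^\alpha v^{1-\alpha}\,\mathrm dt+o(1).$$

As in the usual proof of Hardy's inequality, Young's inequality applied to $\dot v/v$ and $q$ yields

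$$|\dot v|^\alpha v^{1-\alpha}\ge\alpha\,\dot v\,q-(\alpha-1)\,v\,\Theta.$$

Using (25) and $1+\alpha\sigma=(\alpha-1)^2$, we obtain

$$C_\sigma^{-1}|D|^\sigma M(0)\le(\alpha-1)^2\Big(\frac{A_\mu}\sigma-I_\mu\Big)+o(1). \tag{26}$$

*The left-hand side of (16).* Since $|D|^\alpha u=-\frac{\mathrm d}{\mathrm dt}|D|^\sigma\dot u$, we have

$$\Phi(0)=\sum_{j=0}^{J-1}e_j\,(|D|^\sigma\dot u)(t_j)=C_\sigma\sum_{j=0}^{J-1}\int_\Omega\frac{s_j-e_j\dot u(t)}{|t-t_j|^{1+\sigma}}\,\mathrm dt+o(1).$$

By (24), $\int_\Omega|t-t_j|^{-1-\sigma}\,\mathrm dt=\frac2\sigma s_j^\sigma\mu^{-\sigma}+o(1)$. The remaining terms converge absolutely and can be folded onto one period. Thus

$$C_\sigma^{-1}\Phi(0)=\frac{A_\mu}\sigma-\int_{\Omega_0}\dot v\,\tilde q\,\mathrm dt+o(1),$$

where, on $(t_j,t_{j+1})$,

$$\tilde q(t)=\sum_{i\ge0}(-1)^i(t-t_{j-i})^{1-\alpha}-\sum_{i\ge0}(-1)^i(t_{j+1+i}-t)^{1-\alpha}.$$

The differentiated series are alternating with decreasing terms. Bounding each by its first term gives $-\dot{\tilde q}\le(\alpha-1)\Theta$. Moreover, $\tilde q-q$ is bounded, so the boundary terms change only by $O(\mu)$. Hence (25) holds for $\tilde q$ with "$\le$" in place of equality. Using $1+\sigma=\alpha-1$, we get

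$$C_\sigma^{-1}\Phi(0)\ge(\alpha-1)\Big(\frac{A_\mu}\sigma-I_\mu\Big)+o(1). \tag{27}$$

Multiplying (27) by $\alpha-1$, subtracting (26), and letting $\mu\to0$ proves (16). ∎

### B. The Tail of the Kernel

Formula (19) goes back to Pólya [22]. For $2<\alpha<3$, it can be seen as follows.

The function $\mathrm e^{-|\omega|^\alpha}+|\omega|^\alpha\mathrm e^{-|\omega|}$ has four integrable weak derivatives, because the terms $|\omega|^\alpha$ cancel at the origin and $\alpha+1>3$. Its inverse Fourier transform is therefore $O(\tau^{-4})$. Evaluating the transform of the second summand gives

$$k_1(\tau)=-\frac{\Gamma(1+\alpha)}\pi\operatorname{Re}\,(1-\mathrm i\tau)^{-1-\alpha}+O(\tau^{-4}).$$

Since $\operatorname{Re}(1-\mathrm i\tau)^{-1-\alpha}\sim-\sin(\pi\alpha/2)\,|\tau|^{-1-\alpha}$ and $1+\alpha<4$, (19) follows.

## References

[1] T. H. Scholl, V. Hagenmeyer, and L. Gröll, "What ODE-approximation schemes of time-delay systems reveal about Lyapunov-Krasovskii functionals," *IEEE Trans. Autom. Control*, vol. 69, 2024, arXiv:2202.13122.

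[2] N. N. Krasovskii, *Stability of Motion*. Stanford Univ. Press, 1963.

[3] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[4] D. Breda, O. Diekmann, M. Gyllenberg, F. Scarabel, and R. Vermiglio, "Pseudospectral discretization of nonlinear delay equations: New prospects for numerical bifurcation analysis," *SIAM J. Appl. Dyn. Syst.*, vol. 15, 2016.

[5] M. D. Chekroun, M. Ghil, H. Liu, and S. Wang, "Low-dimensional Galerkin approximations of nonlinear delay differential equations," *Discrete Contin. Dyn. Syst.*, vol. 36, 2016.

[6] Yu. M. Repin, "On the approximate replacement of systems with lag by ordinary dynamical systems," *J. Appl. Math. Mech.*, vol. 29, 1965.

[7] G. Horváth, I. Horváth, and M. Telek, "High order concentrated matrix-exponential distributions," *Stoch. Models*, vol. 36, 2020.

[8] M. L. Battagliola and O. Peralta, "Least-variable harmonic matrix-exponential distributions," arXiv:2609.14612, 2026.

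[9] C. Bolley and M. Crouzeix, "Conservation de la positivité lors de la discrétisation des problèmes d'évolution paraboliques," *RAIRO Anal. Numér.*, vol. 12, 1978.

[10] M. N. Spijker, "Contractivity in the numerical solution of initial value problems," *Numer. Math.*, vol. 42, 1983.

[11] M. Langer and V. Maz'ya, "On $L^p$-contractivity of semigroups generated by linear partial differential operators," *J. Funct. Anal.*, vol. 164, 1999.

[12] A. Córdoba and D. Córdoba, "A pointwise estimate for fractionary derivatives with applications to partial differential equations," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

[13] B. E. J. Dahlberg, "A note on Sobolev spaces," *Proc. Sympos. Pure Math.*, vol. 35, part 1, 1979.

[14] G. Bourdaud and Y. Meyer, "Fonctions qui opèrent sur les espaces de Sobolev," *J. Funct. Anal.*, vol. 97, 1991.

[15] K. Ito and R. Teglas, "Legendre-tau approximations for functional differential equations," *SIAM J. Control Optim.*, vol. 24, 1986.

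[16] E. Provoost and W. Michiels, "The Lanczos tau framework for time-delay systems: Padé approximation and collocation revisited," arXiv:2403.03895, 2024.

[17] T. H. Scholl, "On a state-space realization of Padé approximations for linear systems with a delay: The Legendre-tau discretization," arXiv:2612.08400, 2026.

[18] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input-output maps," *Automatica*, vol. 97, 2018.

[19] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[20] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[21] R. J. LeVeque and L. N. Trefethen, "On the resolvent condition in the Kreiss matrix theorem," *BIT*, vol. 24, 1984.

[22] G. Pólya, "On the zeros of an integral function represented by Fourier's integral," *Messenger Math.*, vol. 52, 1923.
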